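# The Cost in Uniform Accuracy of Removing Negative Eigenvalues from Flat-top Spectral Estimators of Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Politis make their flat-top estimator of the spectral density kernel positive semi-definite by setting its negative eigenvalues to zero, which costs nothing in Hilbert–Schmidt norm. We determine the cost in the supremum norm of the kernel. We consider curves in a Sobolev space of order $s$, trace-norm summable second and fourth cumulants, and Lipschitz flat-top functions of compact support. For $s\ge1$ we find the exact order of the worst-case mean square error at frequency zero as a function of a deterministic bandwidth, for general and for Gaussian series. The best rate is polynomially slower than that of the uncorrected estimator, and no other choice of nonnegative eigenvalues improves it. For $s=1$ it is $T^{-1/2}$ in general and at best $T^{-4/5}$ for Gaussian series, while a second-order window attains $T^{-4/5}$ in both cases. For $1/2<s<1$ the worst-case error over general series is infinite. For each $s\ge1$, a polynomial loss also occurs for one fixed Gaussian moving average of order one. Removing the negative eigenvalues in a Sobolev inner product restores the higher-order rate.

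**Keywords:** Functional time series; flat-top kernel; positive semi-definite estimation; uniform convergence; lower bound

## 1 Introduction

The spectral density kernel $f_\omega(\tau,\sigma)$ of a functional time series was introduced by Panaretos and Tavakoli (2013) [12]. Zhu and Politis (2020) [15] estimate it with the flat-top kernels of Politis and Romano (1995) [14]. For autocovariances that are summable with weight $|u|^p$, they give the rate $T^{-2p/(2p+1)}$ for the integrated mean square error (IMSE) in Hilbert–Schmidt norm. Kartsioukas, Stoev and Hsing (2023) [10] obtain minimax rates in that norm for lag-window estimators.

A flat-top estimator can have negative eigenvalues. Politis (2011) [13] replaced them by zero for spectral density matrices, and Berkes, Horváth and Rice (2016) [2] suggested adapting such corrections to functional data. Zhu and Politis do so, and conclude that positivity and higher-order accuracy can be had together. The same step is used for covariance kernels, where it is again justified in $L^2$; see Hall, Müller and Yao (2008) [7] and Gupta and Sriperumbudur (2026) [6].

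An $L^2$ bound does not control the values of the kernel. These values are the spectra and cross-spectra of the scalar series $X_t(\tau)$, and confidence bands need them to be accurate uniformly. Berger and Holzmann (2024) [1] give optimal uniform rates for covariance kernels. Holzmann and Wilk (2026) [8] transfer uniform rates to individual eigenfunctions, including those of a long-run covariance. However, removing negative eigenvalues involves the part of the spectrum near zero, where there is no fixed eigengap. Jeong and Townsend (2024) [9] show that the eigenfunction expansion of a continuous indefinite kernel need not even converge pointwise. We know of no uniform rate, upper or lower, for the corrected flat-top estimator.

We determine its worst-case rate. For curves of Sobolev smoothness $s\ge1$, the corrected estimator behaves at frequency zero like an estimator of order

$$p_*=\Big(1-\frac1{2s}\Big)\min\{p,(\kappa+1)s\}$$

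in place of $p$. Here $\kappa=0$ under our general cumulant conditions. For Gaussian series, $\kappa=2$ with the trapezoidal flat-top function and $\kappa=3$ with a smooth one. The lower bound holds for every positive semi-definite operator that keeps the estimated eigenfunctions, even if an oracle chooses the eigenvalues. It needs only three-dimensional processes and one negative eigenvalue. The eigenfunction belonging to that eigenvalue can have a tall narrow peak although the curves are bounded in Sobolev norm, and the correction adds this peak to the estimate.

Section 2 gives the setting and the uniform rate before correction. Section 3 determines the cost of the correction and describes a correction that avoids it. Section 4 compares flat-top functions. Section 5 treats a single fixed process and the empirical bandwidth rule of [15]. The longer proofs are in Section 6.

## 2 Spectral density kernel estimation in the uniform norm

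Operators act on the complex space $L^2[0,1]$, and $x\otimes y$ has kernel $x(\tau)\overline{y(\sigma)}$. We write $\|A\|_1$, $\|A\|_2$ and $\|A\|_{op}$ for the trace, Hilbert–Schmidt and operator norms. We write $\|A\|_\infty$ for the essential supremum of the modulus of the *kernel* of $A$, taken to be infinite if $A$ has no bounded kernel. A self-adjoint $A$ is split into positive and negative parts as $A=A_+-A_-$.

Let $e_1=1$ and $e_k(\tau)=\sqrt2\cos((k-1)\pi\tau)$ for $k\ge2$, and define $De_k=ke_k$. The Sobolev space $H^s$ consists of the $x$ with $\|D^sx\|<\infty$. In particular, $H^1$ consists of the functions with a square integrable derivative. Products involving powers of $D$ are read as matrices in this basis. Put $\|A\|_{(s)}=\|D^sAD^s\|_2$. For $s>1/2$, the Cauchy–Schwarz inequality gives

$$\|A\|_\infty+\|A\|_1+\|AD^s\|_1\le C_s\|A\|_{(s)}.\tag{1}$$

Let $\{X_t\}$ be a real, centered, strictly stationary series with $\mathbb E\|D^sX_0\|^4<\infty$. Its autocovariance and spectral density operators are

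$$R_u=\mathbb E\,X_u\otimes X_0,\qquad F_\omega=\frac1{2\pi}\sum_ue^{-i\omega u}R_u,$$

and $f_\omega$ is the kernel of $F_\omega$. Let $K_{t_1,t_2,t_3}$ be the fourth cumulant kernel of $(D^sX_{t_1},D^sX_{t_2},D^sX_{t_3},D^sX_0)$. We view it as an operator on $L^2([0,1]^2)$ by integrating over its last two arguments.

**The classes $\mathcal P$ and $\mathcal G$.** Fix $p\ge2$ and $s>1/2$. The class $\mathcal P$ consists of the series with

$$\sum_u(1+|u|)^p\|D^sR_uD^s\|_1\le1,\qquad\sum_{t_1,t_2,t_3}\|K_{t_1,t_2,t_3}\|_1\le1.\tag{2}$$

The class $\mathcal G$ consists of its Gaussian members.

These are the conditions $C(p,2)$ and $C(0,4)$ of [12, 15], imposed on $D^sX_t$ and in trace norm. Trace-norm conditions of this kind are used by Characiejus and Rice [4].

Throughout, $\lambda:\mathbb R\to[-1,1]$ is even, Lipschitz, compactly supported, and equal to 1 on $[-c,c]$ for some $c\in(0,1]$. This covers the three flat-top functions used in [15]. Given $X_0,\dots,X_{T-1}$ and a bandwidth $B$, put $w(u)=\lambda(Bu)e^{-i\omega u}$. The flat-top estimator is

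$$\hat F_\omega=\frac1{2\pi T}\sum_{t,t'=0}^{T-1}W_{tt'}\,X_t\otimes X_{t'},$$

where either

$$W_{tt'}=w(t-t')\qquad\text{or}\qquad W_{tt'}=\sum_{j\in\mathbb Z}w(t-t'+jT)-\frac1T\sum_uw(u).\tag{3}$$

The first choice is the lag-window form in [15, Section 3.1]. The second is the average of periodogram ordinates in [15, Section 2], as one sees by carrying out the sum over the nonzero Fourier frequencies. All our results hold for both.

We write $n=TB$. A deterministic bandwidth is *admissible* if $B\le c$ and $n\ge n_0$, where $n_0$ is a sufficiently large constant. Any sequence with $B\to0$ and $TB\to\infty$ is eventually admissible. Unless stated otherwise, $n_0$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\lambda,p,s$.

**Theorem 2.1.** *For $s>1/2$, every admissible $B$, every $\omega$ and every series in $\mathcal P$,*

$$\mathbb E\|\hat F_\omega-F_\omega\|_\infty^2\lesssim\mathbb E\|\hat F_\omega-F_\omega\|_{(s)}^2\lesssim B^{2p}+\frac1{TB}.$$

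*Proof.* See Section 6.1.

Before correction, then, the rate $T^{-2p/(2p+1)}$ holds uniformly in $(\tau,\sigma)$.

**Remark 2.1.** Parzen's ordinary lag window gives a positive semi-definite estimator and satisfies $|1-\lambda(x)|\lesssim x^2$. The same proof bounds its risk by a multiple of $B^4+1/(TB)$. So the rate $T^{-4/5}$ is available over $\mathcal P$ without any correction.

## 3 Positive semi-definite spectral estimation

### 3.1 Corrections that keep the eigenfunctions

The corrected estimator of [15] is $\tilde F_\omega=(\hat F_\omega)_+$. For self-adjoint Hilbert–Schmidt operators $A$ and $F\succeq0$,

$$\|A-F\|_2^2=\|A_+-F\|_2^2+\|A_-\|_2^2+2\operatorname{tr}(A_-F)\ge\|A_+-F\|_2^2.\tag{4}$$

This inequality is Proposition 4.1 of [15]; the commutativity of $A$ and $F$ used in the proof there is not needed. Its counterpart for kernel values involves the exponent

$$\theta=1-\frac1{2s}.$$

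**Proposition 3.1.** *Let $0<\varepsilon\le1$. Consider all $F\succeq0$ with $\operatorname{tr}(D^sFD^s)\le1$ and all self-adjoint $A$ with $\|A-F\|_{(s)}\le\varepsilon$. The supremum of $\|A_+-F\|_\infty$ over these pairs is of exact order $\varepsilon^\theta$ if $s\ge1$, and is infinite if $1/2<s<1$.*

*Proof.* See Section 6.2.

This proposition does not determine the statistical rate. The leading stochastic error of $\hat F_\omega$ is small in the directions where $F_\omega$ is small, so it creates little negativity. The damage comes from the bias, from the fourth cumulants, and from leakage out of neighbouring frequencies. Leakage is measured by

$$\ell_B=\sum_{u\in\mathbb Z}\big\{\lambda(B(u+1))-2\lambda(Bu)+\lambda(B(u-1))\big\}^2.$$

We always have $B^3\lesssim\ell_B\lesssim B$. The upper bound follows from the Lipschitz condition. For the lower bound, multiply the $u$th second difference by $u$ and sum over $u\ge1$. The result is $\lambda(0)=1$, and Cauchy–Schwarz applies. Define

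$$\Psi_{\mathcal P}=\frac1{TB}+\Big(B^{2p}+\frac1T\Big)^\theta,\qquad\Psi_{\mathcal G}=\frac1{TB}+\Big(B^{2p}+\frac{\ell_B}T\Big)^\theta.$$

An *eigenvalue correction* is a measurable family of random bounded operators $G_\omega\succeq0$ with $G_\omega\hat F_\omega=\hat F_\omega G_\omega$. It may depend on the data and on the true law. Examples are $\tilde F_\omega$, the version with a positive floor in [15], and any rule that shrinks the positive eigenvalues or keeps only the leading ones.

**Theorem 3.2.** *Let $s\ge1$, let $B$ be admissible, and let $\mathcal C$ be $\mathcal P$ or $\mathcal G$.*

*(i) For every $\omega$,*

$$\sup_{\mathcal C}\mathbb E\|\tilde F_\omega-F_\omega\|_\infty^2\lesssim\Psi_{\mathcal C}.$$

*(ii) For every eigenvalue correction,*

$$\sup_{\mathcal C}\mathbb E\|G_0-F_0\|_\infty^2\gtrsim\Psi_{\mathcal C}.$$

*(iii) For every eigenvalue correction, the supremum of $\int_{-\pi}^\pi\mathbb E\|G_\omega-F_\omega\|_\infty^2\,d\omega$ is $\gtrsim\Psi_{\mathcal P}$ over $\mathcal P$, and is $\gtrsim(TB)^{-1}+B^{2p\theta}$ over $\mathcal G$.*

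*Proof.* See Section 6.3.

The order is thus exact in both classes at frequency zero, which is the case of the long-run covariance. Over $\mathcal P$ it is also exact for the IMSE. Below one derivative there is no bound over $\mathcal P$ at frequency zero.

**Theorem 3.3.** *Let $1/2<s<1$, and fix $T$ and an admissible $B$. For every $x>0$ there is a series in $\mathcal P$ with $\|D^sX_t\|\le1$ almost surely and*

$$\mathbb P\big(\|\tilde F_0-F_0\|_\infty>x\big)\gtrsim1.$$

*The constant does not depend on $x$. Hence $\sup_{\mathcal P}\mathbb E\|\tilde F_0-F_0\|_\infty^2=\infty$.*

*Proof.* See Section 6.4.

**Remark 3.1.** Parts (ii) and (iii) of Theorem 3.2 also hold for the $L^q([0,1]^2)$ norm of the kernel, $2<q<\infty$, with $\theta$ replaced by $1-(1-2/q)/(2s)$. The only change is that the factor $h$ in (7) below becomes $h^{1-2/q}$. A polynomial loss therefore occurs for every $q>2$.

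**Remark 3.2.** Zhu and Politis assume the weighted condition $C(1,4)$. Inserting the weight $1+\max_j|t_j|$ in the second sum of (2) changes neither $\mathcal G$ nor the upper bounds. For the resulting non-Gaussian class, our construction gives the lower bound $(TB)^{-1}+(B^{2p}+B/T)^\theta$. We do not prove a matching upper bound for that class.

### 3.2 A correction that keeps the rate

The estimator $\hat F_\omega$, as a kernel, does not depend on a choice of inner product, but its positive part does. Datta and Zou (2017) [5] project covariance matrices in the norm in which accuracy is wanted. In the same spirit, fix $s'\in(1/2,s]$ and put

$$F^\sharp_\omega=D^{-s'}\big(D^{s'}\hat F_\omega D^{s'}\big)_+D^{-s'}.$$

**Proposition 3.4.** *The operator $F^\sharp_\omega$ is positive semi-definite. For $s>1/2$ and admissible $B$,*

$$\sup_{\mathcal P}\mathbb E\|F^\sharp_\omega-F_\omega\|_\infty^2\lesssim B^{2p}+\frac1{TB},$$

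*with a constant that also depends on $s'$. The same holds for the strictly positive definite estimator $F^\sharp_\omega+T^{-1}D^{-2}$.*

*Proof.* By (4),

$$\|F^\sharp_\omega-F_\omega\|_{(s')}\le\|\hat F_\omega-F_\omega\|_{(s')}\le\|\hat F_\omega-F_\omega\|_{(s)}.$$

Apply (1) and Theorem 2.1. For the last statement, note that $D^{-2}$ has a bounded kernel. ∎

The single choice $s'=1$ works for all $s\ge1$. The loss in Theorem 3.2 is therefore the price of keeping the $L^2$ eigenfunctions while imposing positivity.

## 4 Flat-top kernel choice

The trapezoidal function has $\ell_B\asymp B^2$, since only the second differences next to its four corners are nonzero. If $\lambda'$ is Lipschitz, then $\ell_B\asymp B^3$. This applies to the flat-top Parzen and the infinitely differentiable functions of [15].

**Corollary 4.1.** *Let $s\ge1$. Put $\kappa=0$ if $\mathcal C=\mathcal P$. If $\mathcal C=\mathcal G$, suppose that $\ell_B\asymp B^\kappa$. With $p_*=\theta\min\{p,(\kappa+1)s\}$, as $T\to\infty$,*

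$$\inf_{B\ \mathrm{admissible}}\ \sup_{\mathcal C}\mathbb E\|\tilde F_0-F_0\|_\infty^2\asymp T^{-2p_*/(2p_*+1)}.$$

*No eigenvalue correction with an admissible bandwidth has a faster worst-case rate.*

*Proof.* We have $\Psi_{\mathcal C}\asymp(TB)^{-1}+B^{2p\theta}+(B^\kappa/T)^\theta$. The first term decreases in $B$ and the other two do not. The minimal order is therefore attained at the smaller of the two balancing bandwidths, $T^{-1/(2p\theta+1)}$ and $T^{-(1-\theta)/(\kappa\theta+1)}$. Since $1-\theta=1/(2s)$, the smaller one is $T^{-1/(2p_*+1)}$. ∎

Always $p_*<p$, and $p_*$ stops increasing at $p=(\kappa+1)s$. Table 1 shows the resulting limits. Over $\mathcal P$, the corrected estimator is slower than Parzen's second-order estimator for every $p$ when $1\le s<5/2$. Over $\mathcal G$, a smooth flat-top function gives a strictly better rate than the trapezoid exactly when $p>3s$.

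| Class and flat-top function | general $s$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $\mathcal P$, any $\lambda$ | $\theta$ | $1/2$ | $3/4$ |
| $\mathcal G$, trapezoid | $3\theta/(2\theta+1)$ | $3/4$ | $9/10$ |
| $\mathcal G$, $\lambda'$ Lipschitz | $4\theta/(3\theta+1)$ | $4/5$ | $12/13$ |

*Table 1: The exponent $2p_*/(2p_*+1)$ for $p\ge(\kappa+1)s$. The exponent $2p/(2p+1)$ attained by $\hat F_0$ and $F_0^\sharp$ tends to 1 as $p\to\infty$.*

## 5 A fixed process and data-dependent bandwidth choice

The least favorable processes above change with $T$ and $B$. We now show that the leakage term is attained, up to a logarithmic factor, by one process at all large sample sizes and all admissible bandwidths. Like the simulation model of [15], it is a Gaussian functional moving average of order one. It is over-differenced in one direction.

**Theorem 5.1.** *For each $s\ge1$ there is an $H^s$-valued Gaussian MA(1) series with the following properties for all large $T$ and all admissible $B$. First,*

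$$\mathbb E\|\hat F_0-F_0\|_\infty^2\lesssim\frac1{TB},\qquad\mathbb E\|\tilde F_0-F_0\|_\infty^2\lesssim\frac1{TB}+\Big(\frac{\ell_B}T\Big)^\theta.$$

*Second, with probability $\gtrsim1$,*

$$\|\tilde F_0-F_0\|_\infty^2\gtrsim\frac1{TB}+\Big(\frac{\ell_B}T\Big)^\theta(\log T)^{-8s-18}.$$

*Proof.* See Section 6.5.

The empirical rule of [15] inspects the sample cross-correlations $\hat\rho_u(\tau,\sigma)$ on a fixed finite grid. At each grid point it finds the first $q\ge0$ such that

$$|\hat\rho_u(\tau,\sigma)|<C_0\sqrt{\log_{10}T/T}\qquad\text{for }q\le u\le q+K_T,$$

where $1\le K_T=o(\log T)$. With $\hat q$ the largest of these values, it sets $\hat B=1/\max(\lceil\hat q/c_{ef}\rceil,1)$. Here $c_{ef}$ is the half-width of the region where $\lambda\ge0.99$.

**Corollary 5.2.** *Suppose that $c_{ef}\le2c$, as holds for the trapezoidal and flat-top Parzen functions simulated in [15]. For the series of Theorem 5.1 and the bandwidth $\hat B$, we have $\|\hat F_0-F_0\|_\infty^2=O_{\mathbb P}(T^{-1})$. In contrast, with probability bounded away from zero as $T\to\infty$,*

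$$\|\tilde F_0-F_0\|_\infty^2\gtrsim T^{-\theta}(\log T)^{-8s-18}.$$

*Proof.* See Section 6.5.

For $s=1$, the correction thus turns a squared error of order $T^{-1}$ into one of order $T^{-1/2}$, up to logarithms, with non-vanishing probability.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 2.1

Both matrices in (3) are Hermitian and Toeplitz, have bounded entries, and are real at $\omega=0$. For admissible $B$,

$$W_{tt'}=w(t-t')-w_0\quad\text{if }|t-t'|\le T/2,\tag{5}$$

where $w_0$ is real and $|w_0|\lesssim1/n$. The two matrices differ by a constant $O(1/n)$ in each entry and by $O(B^{-2})$ bounded corner entries. Their difference therefore has Hilbert–Schmidt norm $O(1/B)$.

Let $L$ be the tridiagonal matrix with $L_{tt}=2$ and $L_{tt'}=-e^{-i\omega(t-t')}$ for $|t-t'|=1$. For the first choice of $W$, the entries of $WL$ have the moduli of the second differences in $\ell_B$, except in the first and last columns. Those two columns have squared norm $O(1/B)$. Hence, for both choices,

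$$T^{-2}\|W\|_2^2\asymp\frac1n,\qquad T^{-2}\|WL\|_2^2\lesssim\frac{\ell_B}T+\frac1{n^2}.\tag{6}$$

Put $\gamma^2=B^{2p}+1/T+n^{-2}$ for the class $\mathcal P$, and $\gamma^2=B^{2p}+\ell_B/T+n^{-2}$ for $\mathcal G$.

**Lemma 6.1.** *Let $Q$ be a bounded deterministic operator and let $a=\operatorname{tr}(QD^sF_\omega D^sQ^*)$. Then*

$$\mathbb E\|QD^s(\hat F_\omega-F_\omega)D^sQ^*\|_2^2\lesssim\frac{a^2}n+\|Q\|_{op}^4\gamma^2.$$

*If $R_u=0$ for $|u|\ge2$, the term $B^{2p}$ may be omitted from $\gamma^2$.*

*Proof.* In $\mathbb E\hat F_\omega-F_\omega$, the coefficient of $R_u$ is bounded for all $u$. By (5) it is $O(1/n)$ for $|u|\le c/B$. So $\|\mathbb E\hat F_\omega-F_\omega\|_{(s)}\lesssim1/n+B^p$, and the second term comes only from lags $|u|>c/B\ge1$.

For the variance, put $x^j_t=\langle QD^sX_t,e_j\rangle$. The $(j,k)$ entry of $QD^s\hat F_\omega D^sQ^*$ is

$$\frac1{2\pi T}\sum_{t,t'}W_{tt'}\,x^j_t\,\overline{x^k_{t'}}.$$

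Its variance is the variance it would have under a Gaussian law with the same covariances, plus a fourth cumulant term. For fixed times $t_1,\dots,t_4$, the sum of the cumulants over $j,k$ is the trace of $K_{t_1-t_4,t_2-t_4,t_3-t_4}$ multiplied on each side by an operator of norm $\|Q\|_{op}^2$. By (2), the cumulant terms contribute $O(\|Q\|_{op}^4/T)$ in total. They vanish on $\mathcal G$.

For a real standard Gaussian vector $g$ and a complex matrix $N$, we have $\operatorname{Var}(g^\top Ng)\le2\|N\|_2^2$. Write the Gaussian versions of $x^j$ and $x^k$ as linear images of such a $g$, and sum over $j,k$. The Gaussian contribution is then at most $2(2\pi T)^{-2}\operatorname{tr}(W\Gamma W\Gamma)$, where

$$\Gamma_{tt'}=\sum_j\mathbb E\,\overline{x^j_t}x^j_{t'}=\int_{-\pi}^\pi e^{-i\nu(t-t')}\chi(\nu)\,d\nu,\qquad\chi(\nu)=\operatorname{tr}(QD^sF_\nu D^sQ^*).$$

The function $\chi$ is nonnegative, and $|\chi''|\le\|Q\|_{op}^2$ because $p\ge2$. Thus for $|x|\le\pi$,

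$$\chi(\omega+x)\le\chi(\omega+x)+\chi(\omega-x)\le2a+\|Q\|_{op}^2x^2\lesssim a+\|Q\|_{op}^2(2-2\cos x).$$

It follows that $0\preceq\Gamma\preceq CH$ with $H=aI+\|Q\|_{op}^2L$. Therefore

$$\operatorname{tr}(W\Gamma W\Gamma)\lesssim\operatorname{tr}(WHWH)\le\|WH\|_2^2,$$

and (6) completes the proof. ∎

Theorem 2.1 follows from (1) and the case $Q=I$, where $a\le1$.

### 6.2 Proof of Proposition 3.1

The first lemma is a refinement of the upper bound.

**Lemma 6.2.** *Let $s\ge1$, let $F\succeq0$ with $\operatorname{tr}(D^sFD^s)\le1$, and let $A=F+\Delta$ be self-adjoint with $\|\Delta\|_{(s)}<\infty$. Let $P$ be the spectral projection of $A$ for $(-\infty,0)$, and put*

$$\rho=-\operatorname{tr}(P\Delta)=\operatorname{tr}A_-+\operatorname{tr}(PF).$$

*Then $0\le\rho\lesssim\|\Delta\|_{(s)}$ and*

$$\|A_+-F\|_\infty\lesssim\min(\rho,1)^\theta+\|\Delta\|_{(s)}.$$

*Proof.* The bound on $\rho$ follows from (1). Since $A_+-F=\Delta+A_-$, it suffices to bound $\|A_-\|_\infty$. Let $(a_{jk})$ be the matrix of $A_-$. It is Hermitian and $|e_k|\le\sqrt2$, so

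$$\|A_-\|_\infty\le4\sum_{j\le k}|a_{jk}|=4\sum_k\frac1k\sum_{j\le k}|(A_-D)_{jk}|.$$

For unit vectors $x,y\in\ell^2$, Hardy's inequality gives $\sum_k|y_k|k^{-1}\sum_{j\le k}|x_j|\le2$. Applying this to each term in the singular value decomposition of $A_-D$ yields

$$\|A_-\|_\infty\le8\|A_-D\|_1.$$

We have $\|A_-\|_1\le\rho$. From $A_-=-PF-P\Delta$ and (1), we also have

$$\|A_-D^s\|_1\le\|PF^{1/2}\|_2\|F^{1/2}D^s\|_2+\|\Delta D^s\|_1\le\sqrt\rho+C\|\Delta\|_{(s)}.$$

For $N\ge1$, split $D$ according to whether its eigenvalues are at most $N$ or exceed $N$. This gives

$$\|A_-D\|_1\le N\rho+N^{1-s}\big(\sqrt\rho+C\|\Delta\|_{(s)}\big).$$

If $0<\rho\le1$, take $N=\rho^{-1/(2s)}$. If $\rho>1$, take $N=1$ and use $\rho\lesssim\|\Delta\|_{(s)}$. If $\rho=0$, then $A_-=0$. ∎

For the lower bounds, fix a real $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\|\varphi\|=1$. For an interval $I=(x,x+h)\subset[0,1]$, put $\varphi_I=h^{-1/2}\varphi((\cdot-x)/h)$. If $I$ and $I'$ both have length $h$, then

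$$\|D^s\varphi_I\|\lesssim h^{-s},\qquad|\langle A\varphi_I,\varphi_{I'}\rangle|\le h\|A\|_\infty.\tag{7}$$

The first bound follows by integration by parts for even integers $s$, and then by Hölder's inequality for all $s$. The second holds because $\int|\varphi_I|\le h^{1/2}$. For disjoint $I$ and $I'$, the functions $e_1,\varphi_I,\varphi_{I'}$ are orthonormal. Define

$$M(y)=\begin{pmatrix}2+y&1&2\\1&1&0\\2&0&4\end{pmatrix}=y\,(1,0,0)^{\otimes2}+(1,1,0)^{\otimes2}+(1,0,2)^{\otimes2}.$$

**Lemma 6.3.** *For every compact $\mathcal Y\subset(-\infty,0)$ there is $\delta>0$ with the following property. Let $A$ be Hermitian with $\|A-M(y)\|_2\le\delta$ for some $y\in\mathcal Y$, and let $G\succeq0$ commute with $A$. Then some entry of the lower right $2\times2$ block of $G$ differs from the corresponding entry of $\operatorname{diag}(1,4)$ by at least $\delta$.*

*Proof.* Write $S^\circ$ for the lower right block of a matrix $S$. We first show that a Hermitian $S$ with $S^\circ=0$ that commutes with $M(y)$ is zero. Write

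$$S=\begin{pmatrix}x&z^*\\z&0\end{pmatrix},\qquad b=(1,2)^\top.$$

The lower right block of the commutation relation says $zb^\top=bz^*$, so $z=tb$ for a scalar $t$. The lower left block then says $t\,(1,8)^\top=\{t(2+y)-x\}\,b$. This forces $t=x=0$.

By compactness, there is $C_1$ such that

$$\|S\|_2\le C_1\big(\|S^\circ\|_2+\|SM(y)-M(y)S\|_2\big)$$

for all Hermitian $S$ and all $y\in\mathcal Y$. Take $S=G-A$. It commutes with $A$, so its commutator with $M(y)$ has norm at most $2\delta\|S\|_2$. For $\delta\le1/(4C_1)$ we obtain $\|S\|_2\le2C_1\|S^\circ\|_2$.

The vector $v=(1,-1,-1/2)^\top$ has $\|v\|^2=9/4$ and $v^\top M(y)v=y$, whereas $v^\top Gv\ge0$. Hence $\|S\|_2\ge\frac49|y|-\delta$, and

$$\|G^\circ-\operatorname{diag}(1,4)\|_2\ge\frac{\frac49|y|-\delta}{2C_1}-\delta.$$

For small $\delta$ the right side is at least $2\delta$ throughout $\mathcal Y$. ∎

**Proof of Proposition 3.1.** Lemma 6.2 gives the upper bound. For the lower bound, take disjoint $I,I'$ of length $h=\varepsilon^{1/(2s)}/2$. On the span of $e_1,\varphi_I,\varphi_{I'}$, set $F=c_0\varepsilon M(0)$ and $A=c_0\varepsilon M(-1)$. By (7), this pair is allowed for a small constant $c_0$. Lemma 6.3 and (7) give $\|A_+-F\|_\infty\gtrsim\varepsilon/h\asymp\varepsilon^\theta$.

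For $s<1$, take $F=0$ and $A=c_0\varepsilon h^s(e_1\otimes\varphi_I+\varphi_I\otimes e_1)$ with $h$ arbitrary. Then $\langle A_+\varphi_I,\varphi_I\rangle=c_0\varepsilon h^s/2$. So $\|A_+\|_\infty\gtrsim\varepsilon h^{s-1}$, which is unbounded as $h\to0$. ∎

### 6.3 Proof of Theorem 3.2

**Upper bound.** Apply Lemma 6.2 with $F=F_\omega$ and $\Delta=\hat F_\omega-F_\omega$. By Theorem 2.1, and since $n^{-2\theta}\le1/n$, it suffices to prove

$$\mathbb E\min(\rho,1)^{2\theta}\lesssim n^{-1}+\gamma^{2\theta}.\tag{8}$$

We measure $\Delta$ relative to a regularized $F$, as in the effective dimension arguments of Caponnetto and De Vito (2007) [3]. For $0<x\le1$, put

$$F'=D^{1/3}FD^{1/3},\qquad H=F'+xI,\qquad\xi_x=\|H^{-1/2}D^{1/3}\Delta D^{1/3}H^{-1/2}\|_2.$$

By Cauchy–Schwarz and the identity $\|S^*S\|_2=\|SS^*\|_2$,

$$\rho\le\xi_x\|H^{1/2}D^{-1/3}PD^{-1/3}H^{1/2}\|_2=\xi_x\|P(F+xD^{-2/3})P\|_2\le\xi_x(\rho+2x).$$

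The last step uses $\operatorname{tr}(PF)\le\rho$ and $\sum_kk^{-4/3}\le4$. Hence $\rho>2x$ implies $\xi_x>1/2$.

Now use Lemma 6.1 with $Q=H^{-1/2}D^{1/3-s}$. Here $\|Q\|_{op}^2\le1/x$ and $a=\sum_j\nu_j/(\nu_j+x)$, where $\nu_1\ge\nu_2\ge\cdots$ are the eigenvalues of $F'$. Since $s\ge1$,

$$\sum_{j>J}\nu_j\le\sum_{j>J}\langle F'e_j,e_j\rangle\le J^{-4/3}.$$

With $J=\lceil x^{-3/7}\rceil$ we get $a\le J+J^{-4/3}/x\le3x^{-3/7}$. Markov's inequality then gives

$$\mathbb P(\rho>2x)\lesssim\frac{x^{-6/7}}n+\min\Big(1,\frac{\gamma^2}{x^2}\Big).$$

Multiply by $x^{2\theta-1}$ and integrate over $(0,1]$. Because $1\le2\theta<2$, this proves (8) and part (i).

**Lower bounds.** For real scalar series $Y,Z$, write

$$q(Y,Z)=T^{-1}\sum_{t,t'}W_{tt'}Y_tZ_{t'}.$$

Below, $Z,Z',\zeta$ are independent standard Gaussian white noises, and $Y$ is independent of $(Z,Z')$. By (5) and (6),

$$\mathbb E|q(Z,Z)-1|^2+\mathbb E|q(Z,Z')|^2\lesssim\frac1n,\qquad\mathbb E|q(Y,Z)|^2=T^{-2}\mathbb E\|WY\|^2.\tag{9}$$

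A centered real Gaussian quadratic form $\xi$ with variance one satisfies $\mathbb E\xi^4\le15$. Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge1/8$, and Cauchy–Schwarz then gives

$$\mathbb P(\xi\ge1/16)\ge1/256,\qquad\mathbb P(\xi\le-1/16)\ge1/256.\tag{10}$$

The next lemma turns a negative scalar estimate into a large kernel error.

**Lemma 6.4.** *Let $0<\varepsilon\le1$, and let $Y$ be a centered strictly stationary scalar series such that $\sqrt\varepsilon\,Y_te_1$ satisfies (2) up to a constant factor. There is a series in $\mathcal P$, Gaussian if $Y$ is, with the following property. Suppose that at a frequency $\omega$,*

$$\mathbb P\big(q(Y,Y)\in\mathcal Y\big)\gtrsim1,\qquad\mathbb E|q(Y,Z)|^2\lesssim n^{-1/2},$$

*where $\mathcal Y$ is a fixed compact subset of $(-\infty,0)$. Then, for $n_0$ large enough, every eigenvalue correction satisfies $\|G_\omega-F_\omega\|_\infty\gtrsim\varepsilon^\theta$ with probability $\gtrsim1$.*

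*Proof.* Take disjoint $I,I'$ of length $h=\varepsilon^{1/(2s)}/2$, and set

$$X_t=\sqrt{c_0\varepsilon}\,\big\{Y_te_1+Z_t(e_1+\varphi_I)+Z'_t(e_1+2\varphi_{I'})\big\}.$$

By (7), this series is in $\mathcal P$ for small $c_0$. Let $A$ and $G$ be the matrices of $2\pi\hat F_\omega/(c_0\varepsilon)$ and $2\pi G_\omega/(c_0\varepsilon)$ compressed to the span of $e_1,\varphi_I,\varphi_{I'}$. This span contains the range of the self-adjoint operator $\hat F_\omega$, so $A$ and $G$ commute.

By (9), $\mathbb E\|A-M(q(Y,Y))\|_2^2\lesssim n^{-1/2}$. So Lemma 6.3 applies with probability $\gtrsim1$. The lower right block of $2\pi F_\omega/(c_0\varepsilon)$ is $\operatorname{diag}(1,4)$. On that event, (7) therefore gives $\|G_\omega-F_\omega\|_\infty\gtrsim\varepsilon/h\asymp\varepsilon^\theta$. ∎

We also need finite-sample bounds for the estimator at a zero of the spectral density. For asymptotics in this degenerate situation, see Lee (2010) [11].

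**Lemma 6.5.** *Let $\omega=0$, $U_t=\zeta_t-\zeta_{t-1}$ and $\varepsilon=(\ell_B/T)^{1/2}$. There are constants $K\ge1$ and $c_1,C_1>0$ such that, if $\varepsilon\ge K/n$,*

$$\mathbb P\big(-C_1\varepsilon\le q(U,U)\le-c_1\varepsilon\big)\gtrsim1,\qquad\mathbb E\,q(U,Z)^2\lesssim\varepsilon n^{-1/2}.$$

*Proof.* Write $U=\nabla\zeta$, where $\nabla$ is the $T\times(T+1)$ difference matrix, so that $\nabla\nabla^\top=L$. Since $\lambda(B)=1$, (5) gives $\mathbb Eq(U,U)=2(1-w_0)/T$. The standard deviation of $q(U,U)$ is $\sqrt2\,\|\nabla^\top W\nabla\|_2/T$.

For the first choice of $W$, the interior entries of $\nabla^\top W\nabla$ are minus the second differences in $\ell_B$. Each nonzero one occurs between $T/2$ and $T$ times. The boundary entries, and the passage to the second choice of $W$, change the norm by $O(1/B)$. For large $K$, the standard deviation is therefore of order $\varepsilon$, and the mean is an arbitrarily small multiple of it. The first claim follows from (10) and Chebyshev's inequality.

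For the second claim, (6) gives

$$\mathbb E\,q(U,Z)^2=T^{-2}\operatorname{tr}(WLW)\le T^{-2}\|WL\|_2\|W\|_2\lesssim\varepsilon n^{-1/2}.\qquad∎$$

Next we construct a filter on which the flat-top form is negative. Put $m=\lfloor c/B\rfloor$, so that $c/2\le Bm\le c$. The sequence $\lambda(jBm)$ equals 1 at $j=1$ and vanishes after boundedly many steps. Hence there is a bounded $j\ge1$ with

$$\eta:=\lambda(jBm)-\lambda((j+1)Bm)\asymp1.$$

Put $d=(j+1)m$. For $n_0$ large, $d<T/2$. Define $a_0=1$, $a_m=-1$, $a_d=\eta$, and $a_u=0$ otherwise. At $\omega=0$,

$$\sum_{u,v}a_ua_vw(u-v)=2+\eta^2-2-2\eta^2=-\eta^2.\tag{11}$$

As a function of $m\omega$, the left side is a real trigonometric polynomial with bounded degree and coefficients. It therefore lies in $[-2\eta^2,-\eta^2/2]$ on

$$\Omega=\{\omega\in[-\pi,\pi]:\operatorname{dist}(m\omega,2\pi\mathbb Z)\le c_2\}$$

for a small constant $c_2$. This set contains 0 and has measure $2c_2$. We now obtain the terms of $\Psi_{\mathcal C}$ one at a time.

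*(a) The term $1/n$, in $\mathcal G$, for all $\omega$.* Take $X_t=c_0(2Z_te_1+Z'_te_2)$. The commutator of $G_\omega-F_\omega$ with $\hat F_\omega$ equals that of $-F_\omega$ with $\hat F_\omega$. Taking the $(1,2)$ entry gives

$$\|\hat F_\omega\|_{op}\,\|G_\omega-F_\omega\|_{op}\gtrsim|q(Z,Z')|.$$

By (6), the real or the imaginary part of $q(Z,Z')$ has variance $\gtrsim1/n$. So (10) gives $|q(Z,Z')|\gtrsim n^{-1/2}$ with probability at least $1/256$. By (9), $\|\hat F_\omega\|_{op}\lesssim1$ with probability $1-O(1/n)$. Since $\|\cdot\|_{op}\le\|\cdot\|_\infty$, the risk is $\gtrsim1/n$.

*(b) The term $B^{2p\theta}$, in $\mathcal G$, for $\omega\in\Omega$.* Take $Y_t=\sum_ua_u\zeta_{t-u}$ and $\varepsilon=B^p$. There are at most seven nonzero autocovariances. They are bounded and occur at lags $O(1/B)$, so $\sqrt\varepsilon\,Y_te_1$ satisfies (2) up to a constant.

By (5), $\mathbb Eq(Y,Y)$ equals the left side of (11) up to $O(1/n)$. The covariance matrix of $Y$ has bounded operator norm. By (6), $\operatorname{Var}q(Y,Y)$ and $\mathbb E|q(Y,Z)|^2$ are therefore $O(1/n)$. Lemma 6.4 applies.

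*(c) The term $T^{-\theta}$, in $\mathcal P$, for $\omega\in\Omega$.* Let $\beta_i$ be Bernoulli variables with mean $1/T$ and let $\varsigma_{i,u}$ be symmetric signs, all independent. Take

$$Y_t=\sqrt T\sum_i\beta_i\,\varsigma_{i,t-i}\,a_{t-i},\qquad\varepsilon=T^{-1/2}.$$

This series is strictly stationary and uncorrelated, with variance $2+\eta^2$. Hence $\mathbb E|q(Y,Z)|^2\lesssim1/n$.

Cumulants add over the independent summands indexed by $i$. At most $3^4$ choices of $(i,t_1,t_2,t_3)$ contribute to $\sum|\operatorname{cum}(Y_{t_1},Y_{t_2},Y_{t_3},Y_0)|$, and each contributes $O(T)$. So $\sqrt\varepsilon\,Y_te_1$ satisfies (2) up to a constant.

Let $\mathcal E$ be the event that exactly one $i\in[-d,T-1]$ has $\beta_i=1$, that this $i$ lies in $[0,T/2)$, and that $\varsigma_{i,0}=\varsigma_{i,m}=\varsigma_{i,d}=1$. Then

$$\mathbb P(\mathcal E)\ge\tfrac1{16}(1-1/T)^{2T}\gtrsim1.$$

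On $\mathcal E$, $q(Y,Y)$ equals the left side of (11) up to $O(1/n)$. Lemma 6.4 applies. For Remark 3.2, the extra weight is $O(1/B)$ on the nonzero cumulants, and one takes $\varepsilon=(B/T)^{1/2}$.

*(d) The term $(\ell_B/T)^\theta$, in $\mathcal G$, for $\omega=0$.* Put $\varepsilon=(\ell_B/T)^{1/2}$, which is at most 1 for $n_0$ large. If $\varepsilon<K/n$, then $\varepsilon^{2\theta}\le\varepsilon\lesssim1/n$, and (a) suffices. Otherwise Lemma 6.5 shows that Lemma 6.4 applies to $Y=\varepsilon^{-1/2}U$.

A supremum that bounds each of these terms also bounds their sum up to a constant. This proves (ii). The series in (a), (b) and (c) do not depend on $\omega$, so integration over $\Omega$ proves (iii). ∎

### 6.4 Proof of Theorem 3.3

Use the variables of (c), take an interval $I$ of length $h$, and set

$$X_t=c_0\big\{\beta_t\varsigma_{t,0}\,e_1-\beta_{t-m}\varsigma_{t-m,m}\,e_1+\beta_{t-d}\varsigma_{t-d,d}\,h^s\varphi_I\big\}.$$

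This series is uncorrelated, and $\|D^sX_t\|\lesssim c_0$ by (7). As in (c), it has boundedly many nonzero fourth cumulant operators, each of trace norm $O(c_0^4)$. For small $c_0$ it therefore lies in $\mathcal P$ and satisfies $\|D^sX_t\|\le1$, whatever the value of $h$.

On $\mathcal E$, (5) shows that the matrix of $\hat F_0$ in the basis $e_1,\varphi_I$ is

$$\frac{c_0^2h^s}{2\pi T}\begin{pmatrix}0&-\eta\\-\eta&(1-w_0)h^s\end{pmatrix}.$$

As $h\to0$, the positive part of the matrix in parentheses converges to a matrix with diagonal entries $\eta/2$. By (7), $\|\tilde F_0\|_\infty\gtrsim h^{s-1}/T$ on $\mathcal E$ for small $h$. This tends to infinity, while $\|F_0\|_\infty\lesssim1$ and $\mathbb P(\mathcal E)$ does not depend on $h$. ∎

### 6.5 Proofs of Theorem 5.1 and Corollary 5.2

Choose mutually disjoint intervals $I_k,J_k\subset[0,1]$, $k\ge1$, of lengths $1/(2k(k+1))$ and $2^{-k-1}$ respectively. Put

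$$v_k=\varphi_{J_k},\qquad g_k=\frac{\varphi_{I_k}+v_k}{\sqrt2},\qquad g'_k=\frac{\varphi_{I_k}-v_k}{\sqrt2}.$$

The functions $e_1,g_k,g'_k$ are orthonormal. Let

$$\alpha_k=\alpha_0k^{-2s-2},\qquad\sigma_k=2^{-sk}/k,\qquad\psi=e_1+\sum_{k\ge1}\alpha_k\varphi_{I_k},$$

where $\alpha_0>0$ is small enough that $\psi\ge1/2$. With $U_t=\zeta_t-\zeta_{t-1}$ and further independent standard Gaussian white noises $Z_k$, define

$$X_t=U_t\psi+\sum_{k\ge1}\sigma_kZ_{k,t}\,g_k.$$

By (7), $\psi\in H^s$ and $\sum_k\sigma_k^2\|D^sg_k\|^2<\infty$. So $X$ is a Gaussian MA(1) series, and a constant multiple of it lies in $\mathcal G$. The two upper bounds follow from the proofs of Theorems 2.1 and 3.2(i), using the last statement of Lemma 6.1.

It suffices to prove the two terms of the lower bound separately. Since $\tilde F_0\succeq\hat F_0$, we have

$$\langle(\tilde F_0-F_0)v_1,v_1\rangle\ge\frac{\sigma_1^2}{4\pi}\{q(Z_1,Z_1)-1\}.$$

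The expression in braces has mean $O(1/n)$ and standard deviation of order $n^{-1/2}$. So (10) gives the term $1/n$.

Now put $\varepsilon=(\ell_B/T)^{1/2}$. As in (d), we may assume that $\varepsilon\ge K/n$. Then $1/T\le\varepsilon\lesssim T^{-1/2}$ and $n\gtrsim T^{1/2}$. All limits below are as $T\to\infty$, uniformly over such $B$.

*Step 1: a negative eigenvalue.* Let $A=2\pi\hat F_0$. For a real unit vector $x$, put

$$x_0=\langle x,\psi\rangle,\qquad x_k=\sigma_k\langle x,g_k\rangle,\qquad z=\sum_{k\ge1}x_k^2.$$

Then

$$\langle Ax,x\rangle=q(U,U)x_0^2+2x_0\sum_kq(U,Z_k)x_k+\sum_{k,l}q(Z_k,Z_l)x_kx_l.$$

The weights $d_k=\sigma_k^2/(\sigma_k^2+\varepsilon)$ satisfy $\sum_kd_k\lesssim\log T$ and $\sum_kx_k^2/d_k\le z+\varepsilon$. Define

$$V_1^2=\sum_{k,l}d_kd_l\{q(Z_k,Z_l)-\delta_{kl}\}^2,\qquad V_2^2=\varepsilon^{-1}\sum_kd_k\,q(U,Z_k)^2.$$

By (9) and Lemma 6.5, $\mathbb EV_1^2\lesssim(\log T)^2/n$ and $\mathbb EV_2^2\lesssim n^{-1/2}\log T$. Both tend to zero. Cauchy–Schwarz gives

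$$|\langle Ax,x\rangle-q(U,U)x_0^2-z|\le(V_1+2\|\psi\|V_2)(z+\varepsilon).$$

By Lemma 6.5, there is thus an event of probability $\gtrsim1$ on which $q(U,U)\le-c_1\varepsilon$ and, for all real unit $x$,

$$\langle Ax,x\rangle\ge-C_1\varepsilon x_0^2+z/2-c_1\varepsilon/2.\tag{12}$$

We work on this event. Since $\langle Ae_1,e_1\rangle=q(U,U)$, the operator $A$ has an eigenvalue $-\mu\le-c_1\varepsilon$. Let $x$ be a real unit eigenfunction for it. Then (12) gives $C_1\varepsilon x_0^2\ge z/2+c_1\varepsilon/2$. As $|x_0|\le\|\psi\|$, it follows that

$$|x_0|\gtrsim1,\qquad|\langle x,g_k\rangle|\le\min(1,C\sqrt\varepsilon/\sigma_k).\tag{13}$$

*Step 2: the eigenfunction has a narrow peak.* Let $\Pi$ be the projection onto the orthogonal complement of all the $g_k$. The eigenfunction $x$ lies in the span of the observations, and $\Pi X_t=U_t\Pi\psi$. So $\Pi x=b\,\Pi\psi$ for a scalar $b$, and

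$$x_0=b\|\Pi\psi\|^2+2^{-1/2}\sum_k\alpha_k\langle x,g_k\rangle.$$

By (13) and dominated convergence, the last sum is bounded by a deterministic quantity that tends to zero. Hence $|b|\gtrsim1$ for large $T$. We have $\langle x,g'_k\rangle=b\alpha_k/\sqrt2$ and $v_k=(g_k-g'_k)/\sqrt2$. Therefore

$$|\langle x,v_k\rangle|\ge|b|\alpha_k/2-C\sqrt\varepsilon/\sigma_k.$$

Let $k$ be the largest index with $\alpha_k\sigma_k\ge C_2\sqrt\varepsilon$, where $C_2$ is a large constant. This index is deterministic and exists for large $T$. It satisfies

$$|\langle x,v_k\rangle|\gtrsim\alpha_k,\qquad\alpha_k\sigma_k\asymp\sqrt\varepsilon,\qquad k\lesssim\log T,\qquad2^k\gtrsim\varepsilon^{-1/(2s)}k^{-5}.$$

*Step 3: the peak enters the corrected estimate.* We have

$$2\pi\langle(\tilde F_0-F_0)v_k,v_k\rangle=\langle A_-v_k,v_k\rangle+\tfrac12\sigma_k^2\{q(Z_k,Z_k)-1\}.$$

The first term is at least $\mu\langle x,v_k\rangle^2\gtrsim\varepsilon\alpha_k^2$. By (9), with probability tending to one, the second term is $O(\varepsilon\alpha_k^{-2}n^{-1/4})=o(\varepsilon\alpha_k^2)$. So (7) gives, with probability $\gtrsim1$,

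$$\|\tilde F_0-F_0\|_\infty\gtrsim2^k\varepsilon\alpha_k^2\gtrsim\varepsilon^\theta(\log T)^{-4s-9}.$$

Squaring completes the proof of Theorem 5.1. ∎

**Proof of Corollary 5.2.** The variance of $X_t(\tau)$ is positive for every $\tau$, and the lag-one autocovariance kernel is $-\psi(\tau)\psi(\sigma)\ne0$. So at each grid point, $\hat\rho_1$ converges in probability to a nonzero limit. With probability tending to one, this excludes the values $q=0$ and $q=1$.

At lags $u\ge2$, the sample autocovariance at a grid point has mean zero and variance $O(1/T)$, uniformly in $u$. By Chebyshev's inequality, the probability that the threshold is reached at some grid point and some $2\le u\le K_T+2$ is $O(K_T/\log T)+o(1)$, which tends to zero.

Thus $\mathbb P(\hat q=2)\to1$. With probability tending to one, $\hat B$ equals the constant $1/\lceil2/c_{ef}\rceil\le c$. Theorem 5.1 with this bandwidth gives both claims. ∎
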